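# DLTL with Fluents: Expressive Power and Decidable Separation of ω-Regular Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal action theories state their constraints and goals in Dynamic Linear Time Temporal Logic (DLTL), whose until operator is indexed by regular programs. On action sequences, DLTL is as expressive as monadic second order logic (MSO). Its programs do not read fluents, however, and on the runs of an action theory it is weaker. In this paper we determine its expressive power on infinite runs, for finitely many actions and fluents. DLTL is equivalent to the fragment of MSO in which no fluent occurs in the scope of a set quantifier. Our main theorem is that it is decidable whether two ω-regular properties can be separated by a DLTL formula. When they cannot, allowing arbitrary sets of action sequences as programs does not help. Hence one can decide whether an ω-regular property is expressible in a given domain, and whether auxiliary fluents can be eliminated from a domain description. We also characterize the domains in which DLTL has the full power of MSO. As a by-product, two regular languages that can be separated in AC⁰ can be separated by a regular language in AC⁰.

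**Keywords:** Reasoning about Actions, Temporal Logic, Expressive Power, Separation.

## 1 Introduction

A language for reasoning about actions has to say which behaviors of a system are possible and which are desired. DLTL (Henriksen and Thiagarajan 1999) does so by indexing the until operator of LTL with regular programs. It has served as a basis for action theories and for the specification of interaction protocols (Giordano et al. 2001; 2007). Giordano, Martelli and Theseider Dupré (2013) combined it with Answer Set Programming. In their language, nonmonotonic laws generate infinite runs, and DLTL formulas select and query them.

One attraction of DLTL, recalled in that paper, is that it has the expressive power of MSO. This is true for sets of action sequences. A run also gives values to the fluents, and a program cannot read these values. Thus DLTL can count modulo 2 the occurrences of an action, but not the states in which a nondeterministic fluent holds.

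What, then, can a temporal action theory specify? Can a given requirement be stated in a given domain? Can an auxiliary fluent be removed? Would recursive programs help? These are questions about *separation*: given two sets of runs, is there a formula that is true on the first and false on the second?

In this paper we answer them for ω-regular sets of runs. Actions and fluents are finitely many, formulas are evaluated in the initial state, and tests are ordinary actions, as in (Giordano et al. 2013). We prove the following.

- DLTL is equivalent to MSO with no fluent in the scope of a set quantifier (Theorem 1).
- Separation of ω-regular properties by DLTL formulas is decidable. The answer is the same if programs may be arbitrary, even noncomputable, sets of action sequences (Theorem 2). This is the main result.
- For regular sets of terminating runs, DLTL separates exactly what circuits of constant depth and polynomial size separate, when the circuit may depend arbitrarily on the action sequence (Theorem 3).
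- DLTL expresses every MSO property in a domain if and only if the number of run prefixes over an action sequence is polynomially bounded in its length (Theorem 4).

The closest earlier work is that of Place and Zeitoun (2023) on finite words. It yields the finite-word analogue of Theorem 1. Its separation algorithms require the class of indexing languages to be finite or to consist of group languages, and the class of DLTL programs is of neither kind.

Sections 2 and 3 recall DLTL and temporal action theories. Section 4 gives the logical characterization, and Section 5 the separation theorem. Section 6 applies them to domain descriptions. Section 7 discusses related work. The main proofs are in the appendices.

## 2 Dynamic Linear Time Temporal Logic

Let $\Sigma$ be a finite nonempty set of actions, $\mathcal P$ a finite set of fluents, and $\Gamma=2^{\mathcal P}\times\Sigma$. We write a *model* as an infinite word
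$$M=(V_0,a_0)(V_1,a_1)\cdots\in\Gamma^\omega,$$
where $V_i$ is the $i$-th state and $a_i$ is the action executed in it. The map $\mathit{act}$ erases the states from a finite or infinite word. For $\sigma=\mathit{act}(M)$, we put $\sigma[i,j)=a_i\cdots a_{j-1}$.

The formulas of DLTL are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\vee\psi\mid\varphi\,\mathcal U^\pi\psi,$$
where $p\in\mathcal P$ and $\pi$ is a regular program over $\Sigma$. We identify programs with regular subsets of $\Sigma^*$. This adds nothing, since the empty set and the empty word can be handled by Boolean connectives. A fluent $p$ holds at $i$ if $p\in V_i$. The formula $\varphi\,\mathcal U^\pi\psi$ holds at $i$ if there is a *witness* $j\ge i$ such that:

- $\sigma[i,j)\in\pi$;
- $\psi$ holds at $j$;
- $\varphi$ holds at every $l$ with $i\le l<j$.

As usual, $\langle\pi\rangle\varphi$ stands for $\top\,\mathcal U^\pi\varphi$, and $[\pi]\varphi$ for $\neg\langle\pi\rangle\neg\varphi$. The operators of LTL are definable. A model satisfies a formula if the formula holds at position 0.

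An *extended formula* is defined in the same way, except that $\pi$ may be any subset of $\Sigma^*$. This covers, for instance, the action sequences generated by recursive procedures.

A *property* is a subset of $\Gamma^\omega$. MSO speaks about the positions of a model, using $<$ and a unary predicate for each action and each fluent. It defines exactly the ω-regular properties, that is, those accepted by Büchi automata (Büchi 1962). We write $\mathrm{MSO}_{act}$ for the set of MSO formulas in which no fluent occurs in the scope of a set quantifier.

A formula *separates* $L_1$ from $L_0$ if all the models in $L_1$ satisfy it and no model in $L_0$ does. Defining a property is the same as separating it from its complement.

## 3 Temporal action theories

A *domain description* is a pair $D=(\Pi,\mathcal C)$, where $\Pi$ is a finite set of action, causal, precondition and initial state laws, and $\mathcal C$ is a finite set of DLTL formulas. Its *extensions* are the total temporal answer sets of $\Pi$ that satisfy $\mathcal C$ (Giordano et al. 2013). They are models in the above sense, and we denote their set by $\mathit{Ext}(D)$.

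We need only one fact about the laws. Each of them concerns one state or two consecutive states, and its head concerns the later one. By the splitting sequence theorem (Lifschitz and Turner 1994), one can therefore compute a set $I$ of states and a set $R$ of transitions with the following property: a model is a temporal answer set of $\Pi$ if and only if $V_0\in I$ and $(V_i,a_i,V_{i+1})\in R$ for all $i$.

**Proposition 1.** *A property is the set of extensions of a domain description over $\Sigma$ and $\mathcal P$ if and only if it is definable in DLTL.*

*Proof.* The conditions on $I$ and $R$ can be written in DLTL and conjoined with $\mathcal C$. Conversely, leave the initial state free and take, for all $a$ and $p$, the laws
$$\Box([a]p\leftarrow not\ [a]\neg p),\qquad \Box([a]\neg p\leftarrow not\ [a]p).$$
Every model is then a temporal answer set, and the given formula can be put in $\mathcal C$. ∎

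**Example 1.** Consider the actions $\mathit{spin}$ and $\mathit{shoot}$ and the fluent $\mathit{loaded}$ of the Russian Turkey problem. Let $\mathit{Even}$ be the following property: $\mathit{shoot}$ is executed at some point, and before that first happens $\mathit{loaded}$ holds in an even number of states.

This property is ω-regular. It is easily stated with an auxiliary fluent, which causal laws toggle whenever $\mathit{loaded}$ holds. We will see that it cannot be stated without one. A test action $\mathit{loaded}?$ is of no use, since it gives information only about runs in which it is executed.

## 4 The expressive power of DLTL

**Theorem 1.** *A property is definable in DLTL if and only if it is definable in $\mathrm{MSO}_{act}$.*

The proof is in Appendix A. We first reduce a sentence of $\mathrm{MSO}_{act}$ to an LTL formula that may consult the state of an automaton reading the actions. The difficulty is to remove that state. In $\varphi\,\mathcal U^\pi\psi$, the program can pass the state of the automaton on to $\psi$, but it cannot pass it to $\varphi$. An infinite run also has no last position from which the state could be recovered. We overcome this by an induction on the number of computations of the automaton that remain distinct.

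## 5 Separation

Let $h:\Gamma^+\to S$ be a morphism into a finite semigroup. We say that $h$ *recognizes* a property $L$ if, for nonempty words $u_i$, membership of $u_0u_1\cdots$ in $L$ depends only on the sequence $h(u_0),h(u_1),\dots$. From two Büchi automata with $n$ states in total, Büchi's construction gives one morphism that recognizes both languages, with $|S|\le3^{n^2}$.

The nonempty subsets of $S$ form a semigroup under $XY=\{xy:x\in X,\ y\in Y\}$. For such a subset $X$, choose $m$ such that $X^m$ is idempotent, and put
$$X^{\circledast}=\bigcup_{i\ge m}X^i .$$
This set does not depend on the choice of $m$, and $X^\circledast X=X^\circledast$.

A *family* is a set of nonempty subsets of $S$. Families are multiplied in turn by $\mathcal F\mathcal G=\{XY:X\in\mathcal F,\ Y\in\mathcal G\}$. We write $\mathit{cl}(\mathcal F)$ for the least family that includes $\mathcal F$ and is closed under product and $\circledast$. For $w\in\Sigma^+$, let
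$$\mathcal F_w=\{\{h(u)\}:\mathit{act}(u)=w\}.$$
Observe that $\mathcal F_v\mathcal F_w=\mathcal F_{vw}$.

**Definition 1.** Let $\mathfrak F$ be the least set of families such that:

1. $\mathcal F_a\in\mathfrak F$ for every action $a$;
2. if $\mathcal F,\mathcal G\in\mathfrak F$, then $\mathcal F\mathcal G\in\mathfrak F$;
3. if $\mathcal E\in\mathfrak F$ and $\mathcal E\mathcal E=\mathcal E$, then $\mathit{cl}(\mathcal E)\in\mathfrak F$.

Let $\mathcal I$ be the union of the families in $\mathfrak F$. For $X,Y\in\mathcal I$, let
$$B(X,Y)=h^{-1}(X)\,\big(h^{-1}(Y)\big)^\omega .$$

The family $\mathcal I$ contains every singleton $\{h(u)\}$ and is closed under product. Intuitively, a member of $\mathcal I$ is a set of values that formulas cannot tell apart. A family in $\mathfrak F$ collects sets for which this happens *over one and the same action sequence*. This second level is needed because programs can count what distinguishes two action sequences.

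**Theorem 2.** *Let $L_0$ and $L_1$ be ω-regular properties recognized by $h$. The following are equivalent:*

1. *a DLTL formula separates $L_1$ from $L_0$;*
2. *a sentence of $\mathrm{MSO}_{act}$ separates $L_1$ from $L_0$;*
3. *an extended formula separates $L_1$ from $L_0$;*
4. *there are no $X,Y\in\mathcal I$ such that $B(X,Y)$ meets both $L_0$ and $L_1$.*

*Given Büchi automata for $L_0$ and $L_1$, these conditions are decidable in triply exponential time. When they hold, a separating DLTL formula can be computed.*

The theorem rests on two propositions, which are proved in Appendix B.

**Proposition 2.** *$\Gamma^\omega$ is a finite union of $\mathrm{MSO}_{act}$-definable properties, each included in $B(X,Y)$ for some $X,Y\in\mathcal I$.*

**Proposition 3.** *If $h$ recognizes $L_0$ and $L_1$, and $B(X,Y)$ meets both of them for some $X,Y\in\mathcal I$, then no extended formula separates $L_1$ from $L_0$.*

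*Proof of Theorem 2.* Theorem 1 gives (2)⇒(1). The implication (1)⇒(3) is trivial, and (3)⇒(4) is Proposition 3. Assume (4), and take the union of those properties in Proposition 2 that meet $L_1$. It includes $L_1$ and is disjoint from $L_0$, which gives (2).

There are at most $2^{2^{|S|}}$ families, and $\mathfrak F$ can be computed in time polynomial in this bound. Each $B(X,Y)$ has a Büchi automaton with $O(|S|)$ states, so (4) reduces to emptiness tests. If (4) holds, a separator can be found by enumerating DLTL formulas and testing each of them. ∎

**Example 2.** In the syntactic semigroup of $\mathit{Even}$, the letters $(\emptyset,\mathit{spin})$ and $(\{\mathit{loaded}\},\mathit{spin})$ have values $e$ and $x$, which form a group of order two. The family $\mathcal F_{\mathit{spin}}=\{\{e\},\{x\}\}$ is idempotent, and its closure contains $\{x\}^\circledast=\{e,x\}$. Take $X=\{e,x\}\{h(\emptyset,\mathit{shoot})\}$ and $Y=\{e\}$. Then $B(X,Y)$ meets both $\mathit{Even}$ and its complement. Hence not even an extended formula defines $\mathit{Even}$.

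For definability on all models, the criterion simplifies. Call $h$ *rigid* if $h(u)=h(v)$ whenever $\mathit{act}(u)=\mathit{act}(v)$ and $h(u),h(v)$ lie in a common subgroup of $S$.

**Corollary 1.** *For an ω-regular property $L$, the following are equivalent: $L$ is definable in DLTL; some rigid morphism recognizes $L$; the syntactic morphism of $L$ is rigid.*

We now turn to terminating runs. Add a new action $\mathit{dummy}$, let $\delta_0=(\emptyset,\mathit{dummy})$, and represent a finite run $u\in\Gamma^+$ by the model $u\delta_0^\omega$. By a *circuit* we mean a Boolean circuit with AND and OR gates of unbounded fan-in and with negations at the inputs. Its size is its number of gates. When the action sequence of a word is fixed, a circuit reads the word through the values of its fluents.

**Theorem 3.** *For regular languages $K_0,K_1\subseteq\Gamma^+$, the following are equivalent:*

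1. *a DLTL formula separates $K_1\delta_0^\omega$ from $K_0\delta_0^\omega$;*
2. *there are circuits $C_w$, for $w\in\Sigma^+$, of constant depth and of size polynomial in $|w|$, such that $C_w$ accepts all the words of $K_1$ over $w$ and rejects all the words of $K_0$ over $w$.*

With a single action, this becomes a statement about ordinary languages. Recall that AC⁰ is the class of languages with nonuniform circuits of constant depth and polynomial size.

**Corollary 2.** *Two regular languages are separated by a language in AC⁰ if and only if they are separated by a regular language in AC⁰. Whether this is the case is decidable.*

These three results are proved in Appendix C.

## 6 Reasoning tasks

**Corollary 3.** *The following problems are decidable. When the answer is positive, the required formula or description can be computed.*

1. *Definability in a domain. Given $D$ and an ω-regular property $L$, is there a DLTL formula that agrees with $L$ on $\mathit{Ext}(D)$?*
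2. *Elimination of fluents. Given $D$ and $\mathcal Q\subseteq\mathcal P$, is the restriction of $\mathit{Ext}(D)$ to $\mathcal Q$ the set of extensions of a domain description over $\Sigma$ and $\mathcal Q$?*
3. *Interpolation. Given $D_0$ and $D_1$ with the same actions, and a set $\mathcal Q$ of common fluents, is there a DLTL formula over $\mathcal Q$ that holds in all the extensions of $D_1$ and in no extension of $D_0$?*

*Proof.* For (1), separate $\mathit{Ext}(D)\cap L$ from $\mathit{Ext}(D)\setminus L$. For (2), separate the restriction from its complement and use Proposition 1. For (3), separate the two restrictions to $\mathcal Q$. All these sets are effectively ω-regular, so Theorem 2 applies. ∎

In diagnosis, $D_1$ and $D_0$ may describe the faulty and the normal behaviors. The third problem then asks whether the fault is characterized by a formula about the actions and the observable fluents.

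Finally, we determine the domains in which nothing is lost with respect to MSO. Let $N_D(n)$ be the largest number of prefixes of length $n$ of extensions of $D$ that have the same action sequence.

**Theorem 4.** *For every domain description $D$, exactly one of the following holds, and it is decidable which:*

1. *$N_D$ is bounded by a polynomial, and every ω-regular property agrees on $\mathit{Ext}(D)$ with a DLTL formula;*
2. *$N_D(n)=2^{\Omega(n)}$, and some ω-regular property agrees on $\mathit{Ext}(D)$ with no extended formula.*

The proof is in Appendix C. The first case includes all deterministic domains, even with an incompletely specified initial state. It also includes the domains whose runs deviate from a fixed deterministic transition function a bounded number of times. A domain in which the nondeterministic action $\mathit{spin}$ can be repeated freely is in the second case.

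## 7 Conclusions and related work

We have characterized the properties that can be specified in the action language of Giordano et al. (2013), and we have shown that separation of ω-regular properties by its formulas is decidable. Their results on bounded model checking do not depend on expressive completeness and are unaffected.

For LTL, the corresponding theory is due to Kamp (1968), Schützenberger (1965), McNaughton and Papert (1971) and, for separation, Henckell (1988) and Place and Zeitoun (2016). Kurucz et al. (2025) explain how separation decides the existence of LTL interpolants. The operation $\mathit{cl}$ is Henckell's, and we use his theorem as a black box.

Place and Zeitoun (2023) study, on finite words, LTL with the until operator indexed by languages from a class $\mathcal K$. Under closure assumptions on $\mathcal K$, they prove it equivalent to a first order logic and characterize it algebraically. Taking for $\mathcal K$ the regular languages that depend only on the actions gives the finite-word analogues of Theorem 1 and Corollary 1. These two results should therefore be read as extensions of theirs to infinite runs. They decide separation when $\mathcal K$ is finite or consists of group languages. The case of a single action corresponds to modular predicates, for which see also Place et al. (2019). Theorem 2 handles all regular programs over any finite set of actions. It does so by using Henckell's closure as an operation on a second semigroup, whose elements are families.

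Closing a semigroup under an operation on its idempotents is a method from the theory of distance automata (Leung 1991; Simon 1994; Colcombet 2013). Lemma 1 below is a version of the tree construction used there. The use of factorizations to replace regular relations by first order ones follows Colcombet (2007). Inductions on the ranks of transformations are familiar from proofs of Kamp's theorem (Wilke 1999).

Barrington et al. (1992) characterized the regular languages in AC⁰. Corollary 2, which appears to be new, is the counterpart of their theorem for separation. Its proof has to nest indistinguishability arguments, and for this we use an average-case circuit bound.

In Linear Dynamic Logic (De Giacomo and Vardi 2013), programs read all the fluents, and the logic has the power of MSO. Our results also cover the intermediate logics whose programs read the fluents in a set $\mathcal Q$: replace $\Sigma$ by $2^{\mathcal Q}\times\Sigma$. One can thus compute the minimal sets of fluents that programs must read in order to express a given ω-regular property.

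We have not determined the exact complexity of separation, and we give no bound on the size of the separators.

## Appendix A

We prove Theorem 1. Besides the theorems of Büchi (1962) and McNaughton (1966) on ω-automata, we use two known results.

- *Kamp's theorem* (Kamp 1968; Gabbay et al. 1980). Every first order sentence over $(\mathbb N,<)$ with unary predicates is equivalent, at position 0, to an LTL formula with next and until.
- *Uniformization* (Siefkes 1975). Every MSO-definable relation between infinite words includes an MSO-definable function with the same domain.

### Parses

Let $T$ be a finite semigroup. Suppose that each idempotent $e$ is assigned an idempotent $e^\sharp$ with $ee^\sharp=e^\sharp e=e^\sharp$. In a finite semigroup, comparable idempotents in the same $\mathcal J$-class are equal. Hence either $e^\sharp=e$, or $e^\sharp$ is strictly $\mathcal J$-below $e$.

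A *tree* for a nonempty word over $T$ is an ordered tree whose leaves spell the word. Each inner node is of one of two kinds:

- a *binary* node has two children and is labelled by the product of their labels;
- a *wide* node has at least three children, all labelled by the same idempotent $e$, and is labelled by $e^\sharp$.

Simon's theorem (1990) states that, when $\sharp$ is the identity, every word has a tree of height at most $H_0=9|T|$. We call such a tree a *Simon tree*.

Fix a map $\Sigma\to T$, so that action sequences can be read as words over $T$. A *parse* of $\sigma\in\Sigma^\omega$ is a factorization $\sigma=w_0w_1\cdots$ with a tree for each $w_i$, such that the roots for $i\ge1$ all carry the same idempotent.

A parse of bounded height is described by finitely many unary predicates, its *markers*. For each position $i$ and each depth, they give the label of the node above $i$ at that depth, if there is one. They also tell whether $i$ is the first position of that node.

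**Lemma 1.** *There are a number $H$ and MSO formulas without fluents which define, in every action sequence, the markers of a parse of height at most $H$.*

*Proof.* We first bound the height of trees for finite words. The proof is by induction on the size of an ideal $I$ of $T$ that contains all the letters of the word. Remove a maximal $\mathcal J$-class from $I$. What remains is a set $I'$ that is an ideal or is empty.

Call a factor *low* if it has a tree of height at most $H_0$ with root label in $I'$. Choose a maximal collection of disjoint low factors. Consider a Simon tree for one of the gaps left by this collection. Suppose it has a wide node whose idempotent satisfies $e^\sharp\ne e$. Then $e^\sharp\in I'$, and relabelling a lowest such node gives a low factor inside the gap. This contradicts maximality. So the Simon tree of each gap is also a tree for $\sharp$.

If the collection is empty, we are done. Otherwise, join each gap to an adjacent low factor by a binary node. This gives trees of height at most $H_0+2$ with root labels in $I'$. The induction hypothesis applies to the word of their root labels.

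Now let $\sigma$ be infinite. Choose a tree of bounded height for each $\sigma[i,j)$, and color the pair $(i,j)$ by its root label. By Ramsey's theorem, $\sigma$ has a factorization in which all the factors after the first have the same root label $t$. Choose $m\le|T|$ with $t^m$ idempotent, and join these factors by binary nodes, $m$ at a time. The result is a parse whose height is bounded independently of $\sigma$.

The statement that given predicates are the markers of such a parse is expressible in MSO. Uniformization completes the proof. ∎

### Removing an automaton from an until formula

**Lemma 2.** *Let $\delta:Q\times\Sigma\to Q$ be the transition function of a finite automaton, and let $\varphi_q,\psi_q$ be DLTL formulas for $q\in Q$. For every $q$ there is a DLTL formula that holds at $i$ exactly when, putting $q_l=\delta(q,\sigma[i,l))$, there is $j\ge i$ such that $\psi_{q_j}$ holds at $j$ and $\varphi_{q_l}$ holds at $l$ for all $i\le l<j$.*

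*Proof.* Let $\chi_q=\neg\varphi_q\vee\psi_q$. Call the sequence $(q_l)_{l\ge i}$ the *thread* $(q,i)$. A position $l\ge i$ is a *stop* of the thread if $\chi_{q_l}$ holds at $l$. We have to express that the thread has a stop, and that $\psi_{q_l}$ holds at its first stop $l$.

*Jumps.* A *jump* assigns, in each model, a value $J(i)\in\{i,i+1,\dots\}\cup\{\infty\}$ to each position $i$. It is *definable* if, for every regular $\pi$ and every DLTL formula $\theta$, some DLTL formula expresses at $i$ that
$$J(i)<\infty,\qquad\sigma[i,J(i))\in\pi,\qquad\text{and }\theta\text{ holds at }J(i).$$
The jumps $i\mapsto i$ and $i\mapsto i+1$ are definable. So is the jump to the first position from $i$ on that satisfies a DLTL formula $\rho$, by means of $(\neg\rho)\,\mathcal U^\pi(\rho\wedge\theta)$. Definable jumps are closed under case distinctions on DLTL formulas. They are also closed under composition: take a disjunction over the state that an automaton for $\pi$ reaches at the intermediate position.

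*Ranks.* Let $f_l$ be the partial map on $Q$ that sends $q$ to $\delta(q,a_l)$ if $\chi_q$ fails at $l$, and is undefined otherwise. Let $f_{i,j}$ be obtained by applying $f_i,\dots,f_{j-1}$ in this order, and let $r(i,j)$ be the size of its image. Then $r(i,i)=|Q|$, and enlarging the interval cannot increase $r$. For $1\le m\le|Q|$, put
$$J_m(i)=\sup\{j\ge i:r(i,j)\ge m\}.$$
Thus $J_{|Q|}(i)\le\dots\le J_1(i)$ and $J_m(i)\le J_m(i+1)$.

Call $l\ge i$ a *drop for $i$* if $r(i,l+1)<r(i,l)$. Equivalently, $f_l$ fails to be both total and injective on the image of $f_{i,l}$. We have the following facts.

- (a) Every finite $J_m(i)$ is a drop for $i$. Every drop $l$ for $i$ equals $J_m(i)$ for $m=r(i,l)$.
- (b) The first stop of a thread $(q,i)$ is a drop for $i$.
- (c) A drop $l>i$ for $i$ is a drop for $i+1$, since the image of $f_{i,l}$ is included in that of $f_{i+1,l}$.

By (a) and (b), the first stop of $(q,i)$ is the first of $J_{|Q|}(i),\dots,J_1(i)$ that is a stop of this thread. So it suffices to show that all the $J_m$ are definable. We use downward induction on $m$.

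*The induction step.* Assume that $J_k$ is definable for all $k>m$. The *candidates* of $i$ are $i$ itself and the finite values among
$$J_{|Q|}(i+1)\le\dots\le J_{m+1}(i+1).$$

For each candidate $l$, DLTL formulas evaluated at $i$ can determine the map $f_{i,l+1}$. This is clear for $l=i$. Let $l=J_k(i+1)$. Then $f_{i+1,l+1}(q)$ is defined if and only if the thread $(q,i+1)$ has no stop up to and including $l$. By (a) and (b), this means that no $J_{k'}(i+1)$ with $k'\ge k$ is a stop of that thread. When it is defined, the value is $\delta(q,\sigma[i+1,l+1))$. Both conditions are expressible by the induction hypothesis, and it remains to compose with $f_i$.

Call $i$ *decisive* if some candidate $l$ has $r(i,l+1)<m$. By the preceding paragraph, this is expressible in DLTL. We claim that:

- if $i$ is decisive, then $J_m(i)$ is the least such candidate;
- otherwise, $J_m(i)=J_m(i+1)$.

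Let $t=J_m(i)$. If $t=\infty$, then $i$ is not decisive and $J_m(i+1)=\infty$. If $t$ is finite, it is the least $l$ with $r(i,l+1)<m$, so the claim holds whenever $t$ is a candidate.

Suppose that $t$ is finite and is not a candidate. Then $t>i$. By (a) and (c), $t=J_k(i+1)$ for $k=r(i+1,t)\ge m$. Since $t$ is not a candidate, $k=m$, and so $J_m(i+1)=t$. Moreover, $r(i+1,t)=m$ implies that all the candidates are smaller than $t$. Hence $i$ is not decisive. This proves the claim.

If no position from $i$ on is decisive, then $J_m(i)=J_m(l)\ge l$ for all $l\ge i$, so $J_m(i)=\infty$. Therefore $J_m$ is the jump to the first decisive position, followed by the jump to its least suitable candidate. It is definable. ∎

### Proof of Theorem 1

The semantics of a DLTL formula can be written directly in $\mathrm{MSO}_{act}$. Set quantifiers are needed only for the conditions $\sigma[i,j)\in\pi$.

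For the converse, we first recall why every ω-regular $K\subseteq\Sigma^\omega$ is definable in DLTL. Take a deterministic Muller automaton for $K$ with initial state $q_0$. Let $\pi_{q,q'}$ be the set of nonempty words leading from $q$ to $q'$. The state $q'$ is visited infinitely often if and only if $\bigwedge_q[\pi_{q_0,q}]\langle\pi_{q,q'}\rangle\top$ holds. Then $K$ is a Boolean combination of these conditions.

A sentence of $\mathrm{MSO}_{act}$ is built by first order means from fluent atoms and from MSO formulas that have no fluents and no free set variables. Translate each of the latter into a Büchi automaton, and cut its runs at the free variables. The formula becomes a Boolean combination of order relations and of conditions
$$g(\sigma[x,y))=t,\qquad\sigma[x,\infty)\in K.$$
Here $x$ and $y$ are variables or the position 0, $g:\Sigma^+\to T$ is a single morphism into a finite semigroup, and $K$ is ω-regular.

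Apply Lemma 1 to $g$, with $\sharp$ the identity. The relation $g(\sigma[x,y))=t$ is first order definable from the markers, by induction on the height of a node containing the interval. Indeed, the interval either lies in one child, or consists of a suffix of a child, some complete children and a prefix of a later child. If there are complete children in between, the node is wide and their product is its idempotent. Intervals that meet several trees are treated in the same way.

The sentence is now first order over $<$ and unary predicates. Each predicate is a fluent or is defined in MSO without fluents. A predicate of the second kind is a finite disjunction of conditions
$$\delta(q_0,\sigma[0,i))=q\quad\text{and}\quad\sigma[i,\infty)\in K,$$
and one deterministic automaton can serve for all of them. By Kamp's theorem, the sentence is equivalent to an LTL formula $\theta$ whose atoms are DLTL formulas and statements "the automaton is in state $q$".

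For each subformula $\rho$ of $\theta$ and each state $q$, we construct a DLTL formula $\rho^q$. It holds at $i$ exactly when $\rho$ holds at $i$ with the automaton started there in state $q$. Atoms and Boolean connectives are immediate. For next, take $(\bigcirc\rho)^q=\bigvee_a\langle a\rangle\rho^{\delta(q,a)}$. For until, use Lemma 2. The required formula is $\theta^{q_0}$. ∎

## Appendix B

We prove Propositions 2 and 3.

### Proof of Proposition 2

We use the following known results.

- *Henckell's theorem* (Henckell 1988; see Place and Zeitoun 2016). Let $\Delta$ be a finite alphabet and $g:\Delta^+\to T$ a morphism into a finite semigroup. There is a morphism $\eta$ from $\Delta^+$ onto a finite aperiodic semigroup such that every set $g(\eta^{-1}(s))$ is included in a member of $\mathit{cl}(\{\{g(b)\}:b\in\Delta\})$.
- *Aperiodic languages are first order definable.* For such an $\eta$, this holds for every $\eta^{-1}(s)$ (Schützenberger 1965; McNaughton and Papert 1971). It also holds for $\eta^{-1}(s)\,\eta^{-1}(e)^\omega$ when $se=s$ and $e^2=e$ (see Perrin and Pin 2004). By Ramsey's theorem, the latter sets cover $\Delta^\omega$.

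Let $\mathcal E\in\mathfrak F$ be idempotent. Apply Henckell's theorem with $\Delta=\mathcal E$, with $T$ the semigroup of nonempty subsets of $S$, and with $g$ the product. Taking unions maps subsets of $T$ to subsets of $S$. This map preserves product and $\circledast$, and it sends $\{X\}$ to $X$. We therefore obtain an aperiodic morphism $\eta_{\mathcal E}$ and sets $Z^{\mathcal E}_s\in\mathit{cl}(\mathcal E)$ such that, for $X_1,\dots,X_n\in\mathcal E$,
$$\eta_{\mathcal E}(X_1,\dots,X_n)=s\quad\Longrightarrow\quad X_1\cdots X_n\subseteq Z^{\mathcal E}_s.\tag{1}$$

Define $\mathcal E^\sharp=\mathcal E\,\mathit{cl}(\mathcal E)\,\mathcal E$, which belongs to $\mathfrak F$. The family $\mathit{cl}(\mathcal E)\,\mathcal E\,\mathit{cl}(\mathcal E)$ is an ideal of the semigroup $\mathit{cl}(\mathcal E)$, and it includes $\mathcal E^3=\mathcal E$. It is closed under $\circledast$, because $X^\circledast=X^\circledast X$. So it equals $\mathit{cl}(\mathcal E)$, and it follows that $\mathcal E^\sharp$ is idempotent. Clearly $\mathcal E\mathcal E^\sharp=\mathcal E^\sharp\mathcal E=\mathcal E^\sharp$. Thus Lemma 1 applies to the semigroup $\mathfrak F$ and the map $a\mapsto\mathcal F_a$.

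Given a model, take the parse of its action sequence provided by Lemma 1. We assign a *value* to each node:

- a leaf at the letter $\gamma$ has value $\{h(\gamma)\}$;
- a binary node has the product of the values of its children;
- a wide node, whose children have label $\mathcal E$ and values $X_1,\dots,X_n$, has value $X_1Z^{\mathcal E}_sX_n$, where $s=\eta_{\mathcal E}(X_2,\dots,X_{n-1})$.

By induction and (1), the value of a node is a member of its label. It also contains $h(u)$, where $u$ is the factor of the model below the node.

The statement "a node of depth $k$ starts at $x$ and has value $X$" is first order definable from the fluents and the markers. This follows by downward induction on $k$. For a wide node, take a first order definition of $\eta_{\mathcal E}^{-1}(s)$. Relativize it to the first positions of the children other than the first and the last, and replace its letter predicates by the formulas for depth $k+1$. Since the markers are defined without fluents, all these statements belong to $\mathrm{MSO}_{act}$.

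Let the roots have labels $\mathcal F,\mathcal E,\mathcal E,\dots$ and values $X_0,X_1,X_2,\dots$. For each choice of $\mathcal F$, $\mathcal E$, $X_0$, $s$ and $e$, with $se=s$ and $e^2=e$, consider the models that have these labels, this first value, and
$$(X_1,X_2,\dots)\in\eta_{\mathcal E}^{-1}(s)\,\eta_{\mathcal E}^{-1}(e)^\omega.$$
These finitely many properties cover $\Gamma^\omega$. They are definable in $\mathrm{MSO}_{act}$, by the same relativization. By (1), each is included in $B(X_0Z^{\mathcal E}_s,Z^{\mathcal E}_e)$. Finally, $X_0Z^{\mathcal E}_s\in\mathcal F\,\mathit{cl}(\mathcal E)$ and $Z^{\mathcal E}_e\in\mathit{cl}(\mathcal E)$, so both sets belong to $\mathcal I$. ∎

### Formulas and circuits

Once the action sequence is fixed, a program only determines which pairs $(i,j)$ of a position and a witness are permitted. A *positional formula* is a formula in which each occurrence of until carries an arbitrary set of permitted pairs.

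**Lemma 3.** *Let $\varphi$ be a positional formula with $k$ subformula occurrences. Fix the action sequence, and fix all the states from some position $e\ge1$ on. Then the truth of $\varphi$ at 0 is computed from the remaining states by a circuit of depth $O(k)$ and size $O(ke^2)$.*

*Proof.* At positions from $e$ on, all the subformulas have constant values. At $i<e$, an until formula with arguments $\psi,\chi$ is a disjunction of the following terms.

- For each permitted $j<e$, one term says that $\chi$ holds at $j$ and $\psi$ holds on $[i,j)$.
- One further term says that $\psi$ holds on $[i,e)$. It is present if some permitted $j\ge e$ has $\chi$ at $j$ and $\psi$ on $[e,j)$.

Computing each subformula together with its negation gives the circuit. ∎

A function of $n$ is *negligible* if it is $O(n^{-a})$ for every $a$. We use the following bound of Linial, Mansour and Nisan (1993). If a Boolean function $f$ has a circuit of depth $d$ and size $s$, then its Fourier coefficients satisfy
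$$\sum_{|A|>t}\hat f(A)^2\le 2s\,2^{-t^{1/d}/20}.$$

**Lemma 4.** *Fix $m$, $d$ and $c$. Let $f:\mathbb Z_m^n\to\{0,1\}$ be computed by a circuit of depth $d$ and size $n^c$, each of whose input bits is a function of a single coordinate. Under the uniform distribution, the probabilities*
$$\Pr[f(i_1,\dots,i_n)=1\mid i_1+\dots+i_n=k],\qquad k\in\mathbb Z_m,$$
*differ by at most a negligible function that depends only on $m$, $d$ and $c$.*

*Proof.* Let $\zeta$ be a primitive $m$-th root of unity. The probability equals
$$\sum_{j=0}^{m-1}\zeta^{-jk}\;\mathbb E\big[f\cdot\zeta^{j(i_1+\dots+i_n)}\big].$$
The term $j=0$ does not depend on $k$. We bound each of the others.

Write $i_t=a_t+b_t$, with $a$ uniform in $\mathbb Z_m^n$ and $b$ uniform in $\{0,1\}^n$, and fix $a$. As a function of $b$, $f$ has a circuit of the same depth and size. Let $\chi(b)=\zeta^{j(b_1+\dots+b_n)}$ and $\theta=|1-\zeta^j|^2/4>0$. Then
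$$|\hat\chi(A)|^2=\theta^{|A|}(1-\theta)^{n-|A|}.$$
By the Chernoff bound, the Fourier weight of $\chi$ on the sets of size at most $\theta n/2$ is exponentially small. The weight of $f$ on the larger sets is negligible. Both functions have total weight at most 1. Applying the Cauchy–Schwarz inequality to the two parts of $\mathbb E[f\chi]=\sum_A\hat f(A)\hat\chi(A)$ gives a negligible bound that does not depend on $a$. ∎

### Hidden sets

Let $(w_n)_{n\ge2}$ be a sequence of nonempty action words whose length is bounded by a polynomial in $n$. Let $\mu_n$ and $\nu_n$ be distributions on the words over $w_n$. The *advantage* of a circuit is the absolute difference of its acceptance probabilities under them. The two sequences of distributions are *indistinguishable* if, for all $d$ and $c$, the largest advantage of a circuit of depth $d$ and size $n^c$ is negligible.

We use the standard *hybrid argument*. Suppose that a random word consists of independent blocks, and that we change the distributions of the blocks one at a time. Fixing the other blocks does not increase the depth or the size of a circuit. So the total advantage is at most the sum of the largest advantages on the single blocks. In particular, it is negligible if there are polynomially many blocks and the changes come from a fixed finite list of indistinguishable pairs.

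A set $X\subseteq S$ is *hidden on* $(w_n)$ if there are pairwise indistinguishable sequences $(\mu_{n,x})_n$, for $x\in X$, such that $\mu_{n,x}$ is supported on
$$\{u:\mathit{act}(u)=w_n,\ h(u)=x\}.$$

**Lemma 5.** *For every $\mathcal F\in\mathfrak F$ there is one sequence $(w_n)$ on which all the members of $\mathcal F$ are hidden.*

*Proof.* We follow Definition 1. For $\mathcal F_a$, take $w_n=a$.

Let $X$ be hidden on $(v_n)$ and $Y$ on $(w_n)$. For each element of $XY$, choose a factorization $xy$ and concatenate independent samples for $x$ and $y$. By the hybrid argument, $XY$ is hidden on $(v_nw_n)$. This deals with products of families.

Now let $\mathcal E$ be idempotent, with all its members hidden on $(w_n)$. Call $X$ *robust* if, for some $k$, it is hidden on $(w_n^{N(n)})$ for every polynomially bounded $N$ with $N(n)\ge n^k$. We show that all the members of $\mathit{cl}(\mathcal E)$ are robust. As they are finitely many, they are then all hidden on $(w_n^{n^k})$ for one $k$.

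*Members of $\mathcal E$.* Since $\mathcal E=\mathcal E^{N(n)}$, each $X\in\mathcal E$ is a product of $N(n)$ members of $\mathcal E$. Factor each element of $X$ along this product, and apply the hybrid argument.

*Products.* Suppose that $X$ is hidden on $(w_n^{n^k})$ for some $k$, and that $Y$ is robust. Then $XY$ is robust: use $n^k$ copies of $w_n$ for $X$, and the remaining copies for $Y$. In particular, robust sets are closed under product.

*The operation $\circledast$.* Let $X$ be robust, and let $X^m$ be idempotent. Put $G_i=X^{m+i}$ for $i\in\mathbb Z_m$. Then
$$G_iG_j=G_{i+j},\qquad X^\circledast=\bigcup_iG_i.$$
All the $G_i$ are robust, so they are hidden on a common sequence $v_n=w_n^{n^k}$. Let $\mu^i_{n,x}$, for $x\in G_i$, be the corresponding distributions. Since $X^\circledast=X^\circledast X$, the preceding paragraph reduces our task to showing that $X^\circledast$ is hidden on $(v_n^n)$.

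For $z\in X^\circledast$, choose $i(z)$ with $z\in G_{i(z)}$. Define $\mu_{n,z}$ as follows.

1. Draw $(i_1,\dots,i_n)$ uniformly among the tuples with sum $i(z)$.
2. Choose $x_t\in G_{i_t}$ with $x_1\cdots x_n=z$. This is possible because $G_{i_1}\cdots G_{i_n}=G_{i(z)}$.
3. Concatenate independent samples from the distributions $\mu^{i_t}_{n,x_t}$.

The resulting word has action sequence $v_n^n$ and value $z$.

Fix an element $y_i$ of each $G_i$. Let $\nu_{n,z}$ be defined in the same way, but with $y_{i_t}$ in place of $x_t$ in step 3. Condition on the tuple and apply the hybrid argument. This shows that $\mu_{n,z}$ and $\nu_{n,z}$ are indistinguishable.

To sample from $\nu_{n,z}$, we may first draw a table of independent words $u_{t,i}$ from $\mu^i_{n,y_i}$, for all $t$ and $i$. We then draw the tuple and output $u_{1,i_1}\cdots u_{n,i_n}$. The distribution of the table does not depend on $z$. For a fixed table, each bit of the output is a function of a single $i_t$. By Lemma 4, the sequences $(\nu_{n,z})$ are pairwise indistinguishable. Hence so are the sequences $(\mu_{n,z})$. ∎

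### Proof of Proposition 3

Suppose that an extended formula $\varphi$ separates $L_1$ from $L_0$. For $b=0,1$, take a model in $L_b\cap B(X,Y)$. Let $x^b\in X$ and $y^b_1,y^b_2,\dots\in Y$ be the values of its factors. By Lemma 5, $X$ is hidden on some $(v_n)$, with distributions $\mu_{n,x}$, and $Y$ is hidden on some $(w_n)$, with distributions $\nu_{n,y}$.

For an integer $N\ge2$, consider the action sequence
$$\sigma=v_N\,w_{N+1}\,w_{N+2}\cdots.$$
Let $P_b$ be the distribution on the models over $\sigma$ whose blocks are drawn independently from
$$\mu_{N,x^b},\quad\nu_{N+1,y^b_1},\quad\nu_{N+2,y^b_2},\quad\dots$$
Since $h$ recognizes $L_b$, every model obtained in this way belongs to $L_b$. Thus $P_1(\varphi)=1$ and $P_0(\varphi)=0$.

The block with index $n$ ends at a position bounded by a polynomial in $n$, independently of $N$. Consider any positional formula of the same shape as $\varphi$, and fix all the other blocks. By Lemma 3, its truth is computed from block $n$ by a circuit of depth $d$ and size $n^c$. Here $d$ and $c$ do not depend on $n$, on $N$ or on the permitted pairs.

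Let $\varepsilon_n$ be the largest advantage of such a circuit on two of the $\mu_{n,x}$ or on two of the $\nu_{n,y}$. This function is negligible, so we can choose $N$ with
$$\sum_{n\ge N}\varepsilon_n<\tfrac13.$$

The hybrid argument changes only finitely many blocks, so we first truncate $\varphi$. For an occurrence of an until subformula and a position $i$, consider the event that the subformula holds at $i$ but has no witness below a bound $\ell$. These events decrease to the empty set as $\ell$ grows. There are countably many pairs of an occurrence and a position. So we can choose a bound for each pair such that the union of the corresponding events has probability less than $1/3$ under both $P_0$ and $P_1$.

Let $\varphi'$ be the positional formula obtained from $\varphi$ by permitting only the witnesses below these bounds. By induction on subformulas, $\varphi'$ agrees with $\varphi$ outside that union. Hence
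$$P_1(\varphi')-P_0(\varphi')>\tfrac13.$$
On the other hand, the truth of $\varphi'$ at 0 depends on a fixed finite set of positions. Changing the blocks that contain them, one at a time, gives
$$|P_1(\varphi')-P_0(\varphi')|\le\sum_{n\ge N}\varepsilon_n<\tfrac13.$$
This is a contradiction. ∎

## Appendix C

### Proof of Corollary 1

Recall the syntactic morphism of Arnold (1985). It identifies $u$ and $v$ when exchanging them does not affect membership in $L$ of any word $xuyz^\omega$ or $x(uy)^\omega$. For ω-regular $L$, it has a finite image and recognizes $L$. So it suffices to prove two implications.

Suppose that a rigid $h$ recognizes $L$. Let $\mathcal F_w$ be idempotent and let $\{x\}\in\mathcal F_w$. All the powers of $x$ are values of words over $w$. The elements of $\{x\}^\circledast$ form a group, so by rigidity they are all equal. Hence $\mathit{cl}(\mathcal F_w)=\mathcal F_w$. By induction, every family in $\mathfrak F$ has the form $\mathcal F_w$, and $\mathcal I$ consists of singletons. Each $B(X,Y)$ is then included in $L$ or in its complement. By Theorem 2, $L$ is definable.

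Suppose now that the syntactic morphism $h$ is not rigid. Let $s\ne t$ be values of words over $w$ that lie in a subgroup with identity $e$. Choose $m\ge2$ such that $s^m=e$ and $\mathcal F_{w^m}$ is idempotent. Then $ts^{m-1}\ne e$ is the value of a word over $w^m$. So $Z=\{ts^{m-1}\}^\circledast$ belongs to $\mathcal I$ and has two distinct elements.

Some context distinguishes these two elements. Put $X=\{h(x)\}Z\{h(y)\}$. Put $Y=\{h(z)\}$ for a context of the first kind, and $Y=Z\{h(y)\}$ for one of the second kind. Factors corresponding to empty words are omitted. Then $B(X,Y)$ meets both $L$ and its complement, so $L$ is not definable. ∎

### Proof of Theorem 3 and Corollary 2

Lemma 3 gives (1)⇒(2). Suppose that (1) fails, and apply Theorem 2 with the enlarged set of actions. Some $B(X,Y)$ contains a model of $K_0\delta_0^\omega$ and a model of $K_1\delta_0^\omega$. For large $j$, both models equal $\delta_0^\omega$ after their first $j+1$ factors. Hence $XY^j\in\mathcal I$ has elements $z_0$ and $z_1$ with
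$$h^{-1}(z_b)\,\delta_0^\omega\subseteq K_b\,\delta_0^\omega.$$

By Lemma 5, $XY^j$ is hidden on some $(w_n)$. Every word in the support of $\mu_{n,z_b}$ is a word of $K_b$ followed by copies of $\delta_0$. Let $w'_n$ be $w_n$ without its dummy actions. If (2) held, the circuits $C_{w'_n}$ would have constant depth, size polynomial in $n$, and advantage 1 on $\mu_{n,z_0}$ and $\mu_{n,z_1}$. This is impossible, which proves Theorem 3.

For Corollary 2, encode the letters by states, use a single action, and treat the empty word separately. A separator in AC⁰ gives condition (2), and hence a separating DLTL formula $\varphi$. The language $\{u:u\delta_0^\omega\models\varphi\}$ is regular, and it belongs to AC⁰ by Lemma 3. The converse is trivial. Decidability follows from Theorem 2. ∎

### Proof of Theorem 4

We may assume that $\mathit{Ext}(D)$ is nonempty. Take a Büchi automaton for it in which every state lies on an accepting run. The subset construction, restricted to the reachable nonempty sets, gives a partial deterministic automaton $\mathcal A$. It reads exactly the prefixes of extensions.

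A *fork* is a state $R$ of $\mathcal A$ together with two words $u\ne v$ that lead from $R$ to $R$ and satisfy $\mathit{act}(u)=\mathit{act}(v)$. The existence of a fork is a reachability question in the product of $\mathcal A$ with itself, so it is decidable.

*Suppose that there is a fork.* Let $x$ lead to $R$, and let $z$ be an ultimately periodic word accepted from a state in $R$. Then
$$x\{u,v\}^*z\subseteq\mathit{Ext}(D),$$
and so $N_D(n)=2^{\Omega(n)}$.

The words $uz$ and $vz$ are distinct and agree from some position on, so they are not both purely periodic. Replacing $z$ by one of them, we may assume that $z$ is not purely periodic. Then the word $xyz$ determines $y$.

Let $L$ consist of the words $xyz$ in which $y\in\{u,v\}^*$ has an even number of blocks $v$. This property is ω-regular. For $y\in\{u,v\}^n$, the action sequence of $xyz$ and its states from position $|x|+n|u|$ on do not depend on $y$. By Lemma 3, an extended formula that agreed with $L$ on $\mathit{Ext}(D)$ would give circuits of constant depth and polynomial size for parity. No such circuits exist (Ajtai 1983; Furst et al. 1984). Thus (2) holds.

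*Suppose that there is no fork.* Let each state of $\mathcal A$ also remember the last letter read, and keep only the actions on the transitions. This gives a nondeterministic automaton over $\Sigma$ whose paths from the initial state correspond to the prefixes of extensions. No state of it lies on two distinct closed paths with the same label. Such an automaton has polynomially many paths on each word (Weber and Seidl 1991). Hence $N_D$ is polynomially bounded.

Let $L$ be ω-regular and recognized by $h_0$. Let $C\supseteq\mathit{Ext}(D)$ be the set of infinite words that $\mathcal A$ can read. Write $\tau_u$ for the partial map that $u$ induces on the states of $\mathcal A$. Put $h(u)=(h_0(u),\tau_u)$ if $\tau_u$ is nonempty, and $h(u)=0$ otherwise. This defines a morphism onto a finite semigroup, and it recognizes $L\cap C$.

We check that $h$ is rigid. Let $\mathit{act}(u)=\mathit{act}(v)$, with $h(u)$ and $h(v)$ in a common subgroup. If the subgroup is $\{0\}$, there is nothing to prove. Otherwise, $h(u^m)=h(v^m)$ is a nonzero idempotent for some $m$. Its partial map is idempotent and nonempty, so it fixes a state. Since there is no fork, $u^m=v^m$, and hence $u=v$.

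By Corollary 1, a DLTL formula defines $L\cap C$. It agrees with $L$ on $\mathit{Ext}(D)$. Thus (1) holds. ∎
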